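# Free-lunch learning under linear relearning rules: a characterisation of the angular central Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jupp and Stone showed that if the weights of a linear network drift isotropically, then relearning some associations improves the others with probability above one half, for almost all inputs. It is shown here exactly how far isotropy can be weakened. The network has at least three weights and no more associations than weights, and the drift distribution does not depend on the inputs and gives no mass to hyperplanes through the origin. Some full-rank linear relearning rule does no harm with probability at least one half, for all inputs, if and only if the axis of the drift is angular central Gaussian. No such rule can guarantee more than one half. For the usual rule, the worst-case probability is at most $1/2-\sqrt{G/6}$, where $G$ is Giné's measure of non-uniformity.

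*Key words and phrases.* Angular central Gaussian distribution, Giné's statistic, halfspace symmetry, isotropy.

## 1. Introduction

A typist who returns to a half-forgotten keyboard and practises only some of the keys may find that the other keys come back too. This effect, observed by Stone *et al.* (2001), is called *free-lunch learning* (FLL). A model of it must say

(i) how the weights of a network move during forgetting;

(ii) how they move when some of the associations are relearned.

Stone and Jupp (2007) took (i) to be isotropic drift and (ii) to be orthogonal projection, and found that FLL occurs in linear networks. Stone and Jupp (2008) found that the effect is reversed if the weights decay instead. Jupp and Stone (2008), referred to below as JS, weakened the distributional assumptions. Their Theorem 1 states that, under isotropic drift, the amount of FLL has positive median *conditionally on the inputs*.

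Isotropy is a strong assumption. One might hope that independent symmetric noise at each synapse would suffice, or that other kinds of drift could be accommodated by changing the relearning rule. Both hopes are justified for the *mean* amount of FLL, given finite variances. The purposes of this paper are (i) to show that they fail for the median, by finding all the drift distributions that a full-rank linear rule can accommodate, and (ii) to bound the failure in terms of a classical measure of non-uniformity. No converse to Theorem 1 of JS seems to have been published.

Section 2 defines linear relearning rules and shows that none guarantees a probability above $1/2$. This contradicts Theorem 3(i) of JS, and a corrected bound is given. Section 3 treats orthogonal relearning. Section 4 contains the main result, which rests on a characterisation of the angular central Gaussian distributions. Section 5 shows that the probability of FLL can be far below $1/2$.

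## 2. Linear relearning in artificial neural networks

A linear network with weight vector $w\in\mathbb R^n$ sends the input $x$ to the output $w^Tx$. For $i=1,2$, a set $A_i$ of $n_i$ associations consists of an $n_i\times n$ input matrix $X_i$ and a vector $d_i$ of desired outputs. Learning produces $w_0$ with $X_iw_0=d_i$. Forgetting moves the weights to $w_1=w_0+v$, where $v$ is random.

The inputs are treated as fixed, and the following are assumed unless stated otherwise:

(B1) $n\ge3$, $n_1,n_2\ge1$, $n_1+n_2\le n$, and $X_i$ has rank $n_i$;

(B2) the distribution of $v$ does not depend on the associations, and $P(x^Tv=0)=0$ for every $x\ne0$.

No moments, density or symmetry are required.

A *linear relearning rule* moves the weights to
$$w_2=w_1-M(X_2w_1-d_2),$$
where $M$ is a non-random $n\times n_2$ matrix of rank $n_2$. The matrix $M$ may depend in any way on $A_2$ and on the distribution of $v$, but not on $A_1$. The rank condition says that every non-zero error on $A_2$ causes some change in the weights. Examples include ridge-penalised relearning, and gradient descent with small steps, synapse-specific learning rates and a fixed stopping time.

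The rule is *complete* if $X_2M=I$. For positive-definite $\Sigma$, a complete rule is given by
$$M_\Sigma=\Sigma X_2^T(X_2\Sigma X_2^T)^{-1}.$$
The rule used by JS is *orthogonal relearning*, $M=M_I$.

Put $H=MX_2$. The amount of FLL is the fall in squared error on $A_1$,
$$\delta=\|X_1v\|^2-\|X_1(I-H)v\|^2=\|a\|^2+2a^Tb,\tag{2.1}$$
where $a=X_1Hv$ and $b=X_1(I-H)v$. The sign of $\delta$ depends on $v$ only through its *axis* $\pm v/\|v\|$. The probability guaranteed by the rule is
$$\Lambda(X_2,M)=\inf_{X_1}P(\delta\ge0).$$

Counting $\delta=0$ as a success only strengthens the upper bounds below. By Fatou's lemma, $P(\delta\geq0)$ is upper semicontinuous in $(X_1,H)$. Hence inputs with $P(\delta\ge0)<c$ form an open set, and cannot be excluded by requiring the inputs to have a density.

**Theorem 1.** *For every $X_2$ and every linear rule, $\Lambda(X_2,M)\le1/2$. This remains true if $X_1$ is required to have orthonormal rows.*

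All proofs are in the Appendix.

Theorem 3(i) of JS asserts that $P(\delta<0)\le4/n_2$ whenever $v$ is conditionally isotropic. Theorem 1 shows that this is false for $n_2\ge9$. For an explicit example, let $X_2$ have rows $e_1^T,\dots,e_{n_2}^T$ and let $X_1=(\varepsilon e_1+e_n)^T$ with $\varepsilon>0$. Then $\delta=\varepsilon v_1(\varepsilon v_1+2v_n)$, and
$$P(\delta<0)=\tfrac12-\tfrac1\pi\arctan(\varepsilon/2).$$
The error lies in the trace inequality that follows (A.4) of JS, which holds in the opposite direction. Using $\operatorname{tr}(\Pi A^2\Pi)\le\|A\|_{\rm op}\operatorname{tr}(\Pi A\Pi)$ instead gives the valid bound
$$P(\delta<0)\le 4\|X_1\|_{\rm op}^2\big/\operatorname{tr}(X_1HX_1^T).$$
Their Theorem 3(ii), which averages over isotropic inputs, is not affected by anything here.

The mean of $\delta$ places almost no restriction on the drift. If $\Sigma=E[vv^T]$ is finite and $M=M_\Sigma$, then
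$$(I-H)\Sigma H^T=0,\tag{2.2}$$
so $E[\delta]=E\|a\|^2\ge0$ for all inputs. The median behaves quite differently.

## 3. Orthogonal relearning

Let $\theta$ be the angle between the axes of two independent copies of $v$. Let $\theta_0$ be the angle between two independent uniform axes. Define
$$G=E[\sin\theta_0]-E[\sin\theta].$$
Up to normalisation, this is the population version of the statistic of Giné (1975) for testing uniformity of axes; see also Prentice (1978). It satisfies $0\le G<1$, and it vanishes only if the axis of $v$ is uniform.

**Theorem 2.** *Under orthogonal relearning:*

(i) *There is an $X_2$ such that*
$$\Lambda(X_2,M_I)\le\frac12-\sqrt{\frac G6}.$$

(ii) *If $c>\frac12(1-1/n)^{-1/2}$, then there are drift distributions with arbitrarily small $G>0$ such that $\Lambda(X_2,M_I)>\frac12-c\sqrt G$ for every $X_2$.*

Thus the conclusion of Theorem 1 of JS fails as soon as the axis of the drift is not uniform. The square root in (i) is of the right order. The constant $1/\sqrt6\approx0.41$ cannot be replaced, for all $n$, by any number above $0.5$.

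## 4. General linear relearning

The axis of $v$ has the *angular central Gaussian* distribution $\mathrm{ACG}(\Sigma)$ if it is distributed as the axis of an $N(0,\Sigma)$ vector, with $\Sigma$ positive definite (Tyler, 1987).

**Theorem 3.** *The following dichotomy holds.*

(i) *Suppose that the axis of $v$ is $\mathrm{ACG}(\Sigma)$. Then, for every $X_2$, the rule $M_\Sigma$ gives $P(\delta>0)>1/2$ for every $X_1$ with $X_1M_\Sigma\ne0$, and $\Lambda(X_2,M_\Sigma)=1/2$. Every other complete linear rule has $\Lambda(X_2,M)<1/2$.*

(ii) *Suppose that the axis of $v$ is not angular central Gaussian. Then there are $\varepsilon>0$ and a non-empty open set of matrices $X_2$ on which*
$$\Lambda(X_2,M)\le\tfrac12-\varepsilon\quad\text{for every linear rule }M,\text{ complete or not.}$$

The existence statement in (i) is Theorem 1 of JS after a linear change of coordinates. Part (ii) says that, among linear rules, this change of coordinates is the only extension possible.

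**Corollary.** *Suppose that the components of $v$ are independent, symmetric about $0$ and without atoms. Then case* (i) *of Theorem 3 holds if and only if every component is normal.*

Theorem 3 is deduced from a result that does not involve networks. For non-zero $p,q\in\mathbb R^n$, define the *sign correlation*
$$k(p,q)=E\big[\operatorname{sgn}(p^Tv)\operatorname{sgn}(q^Tv)\big].$$

**Theorem 4.** *Let $n\ge3$ and fix $m$ with $1\le m\le n-1$. Suppose that $P(x^Tv=0)=0$ for all $x\neq0$. The following are equivalent:*

(a) *for each $m$-dimensional subspace $S$, there is an $(n-m)$-dimensional subspace $T$ such that $k(p,q)=0$ for all non-zero $p\in S$ and $q\in T$;*

(b) *the axis of $v$ is angular central Gaussian.*

For $m=1$, condition (a) says that every gnomonic projection $v/(z^Tv)$ is halfspace symmetric, that is, bisected by all hyperplanes through some point. Theorem 4 says that this forces these projections to be multivariate Cauchy.

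Rousseeuw and Struyf (2004) characterised halfspace symmetry, and its analogue in regression, for a single choice of coordinates. Here it is imposed in all projective coordinates at once. The closest results in form are those of Hardin (1982) and Eaton (1986), which characterise elliptical and spherical distributions through conditional *means*. Theorem 4 uses only the probabilities of quadrants. Musin (2026) shows that every measure vanishing on hyperplanes admits *some* orthogonal frame of hyperplanes that quarter it in pairs. Lemma 2 below describes, for centrally symmetric measures, when *all* central frames do so.

Three remarks indicate the scope of Theorem 3.

*The condition $n\ge3$ is needed.* If $n=2$, then for each $p$ continuity gives a $q$ with $k(p,q)=0$. For $X_2=p^T$, the complete rule with $M^Tq=0$ has $\Lambda=1/2$ by (2.1), whatever the drift.

*Smooth non-linear rules do not help when the drift is small.* Let $w_2=w_1-F(X_2w_1-d_2)$, where $F(0)=0$ and $F$ has derivative $M$ of rank $n_2$ at $0$. Let $\delta_t$ be the amount of FLL under the drift $tv$. Then $t^{-2}\delta_t\to\delta$ pointwise, so $\limsup_{t\to0}P(\delta_t\ge0)\le P(\delta\ge0)$.

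*Unrestricted rules can help.* If $n_1=1$ and $n_2=n-1$, then $X_2v$ confines $v$ to a line. Subtracting from $w_1$ a conditional median of $v$ on that line gives $P(\delta\ge0)\ge1/2$ for any drift.

## 5. The size of the failure

**Theorem 5.**

(i) *For every $\varepsilon>0$ there is a drift with independent, identically distributed, bounded, symmetric components such that*
$$\Lambda(X_2,M)\le \frac{n_2}{n}+\varepsilon$$
*for every linear rule, whenever the row space of $X_2$ contains $(1,\dots,1)$.*

(ii) *For $n_2=1$ this is best possible: for every drift and every $X_2$, some complete linear rule has $\Lambda(X_2,M)\ge1/n$.*

(iii) *Let $n_1=n_2=n/2$ and $0<\eta<1$. There are a centred normal drift with covariance eigenvalues $1\pm\eta$, and matrices $X_1,X_2$ each with orthonormal rows, for which orthogonal relearning gives*
$$P(\delta\ge0)\le(1+\eta^2/4)^{-n/4}.$$

The drift in (i) has covariance proportional to $I$, so orthogonal relearning has $E[\delta]\geq 0$ for all inputs. Thus relearning can be beneficial on average and yet, if $n_2/n$ is small, harmful on nearly every occasion.

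## Appendix: Proofs of theorems

The function $k$ is symmetric, and it is continuous by (B2). Also $k(p,p)=1$ and $k(sp,q)=\operatorname{sgn}(s)\,k(p,q)$ for $s\neq0$. If the axis of $v$ is $\mathrm{ACG}(\Sigma)$, then Sheppard's formula gives
$$k(p,q)=\frac2\pi\arcsin\frac{p^T\Sigma q}{\sqrt{p^T\Sigma p\;q^T\Sigma q}}.\tag{A.1}$$

Two lemmas are used. The first links FLL to $k$. The quantity that it bounds $\Lambda$ by is a form of regression depth (see Mizera, 2002).

**Lemma 1.** *Let $S$ be the row space of $X_2$, and let $T=\ker M^T$. For all non-zero $p\in S$ and $q\in T$,*
$$\Lambda(X_2,M)\le\tfrac12\big(1-|k(p,q)|\big),$$
*even if $X_1$ is required to have orthonormal rows.*

*Proof.* The matrix $H^T=X_2^TM^T$ has range $S$ and kernel $T$. Choose $y$ with $H^Ty=p$ and put $x=q+\varepsilon y$, where $\varepsilon\ne0$. Then $H^Tx=\varepsilon p$.

Take $x/\|x\|$ as the first row of $X_1$. Take the other rows to be orthonormal vectors in $T\cap x^\perp$, which has dimension at least $n-n_2-1\ge n_1-1$. These other rows contribute nothing to $\delta$, so
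$$\|x\|^2\delta=(x^Tv)^2-(x^Tv-\varepsilon p^Tv)^2=\varepsilon\,(p^Tv)\big\{2q^Tv+\varepsilon(2y-p)^Tv\big\}.$$
Almost surely $(p^Tv)(q^Tv)\ne0$. By dominated convergence, $P(\delta\ge0)\to\frac12(1\pm k(p,q))$ as $\varepsilon\to0\pm$. □

**Lemma 2.** *If $(p,q)$ is a uniformly distributed orthonormal pair in $\mathbb R^n$, $n\geq 3$, then*
$$\tfrac23\,G\le E\big[k(p,q)^2\big]\le2G.$$
*In particular, $k$ vanishes on all orthonormal pairs if and only if the axis of $v$ is uniform.*

*Proof.* Both quantities are expanded in spherical harmonics. The standard facts used can be found in Szegő (1975) and Dunkl and Xu (2014).

Put $\lambda=(n-2)/2>0$. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $2\ell$, with the inner product given by the uniform distribution. Its dimension is $N_\ell=\lambda^{-1}(2\ell+\lambda)C^\lambda_{2\ell}(1)$, where $C^\lambda_{2\ell}$ is the Gegenbauer polynomial. Put $Q_\ell=C^\lambda_{2\ell}/C^\lambda_{2\ell}(1)$.

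Let $u,u'$ be independent copies of $v/\|v\|$. By the addition theorem,
$$\mu_\ell:=N_\ell\,E\big[Q_\ell(u^Tu')\big]=\sum_i\big(E[Y_{\ell i}(u)]\big)^2,$$
where $(Y_{\ell i})_i$ is an orthonormal basis of $\mathcal H_\ell$. So $\mu_\ell\ge0$, and the axis of $v$ is uniform if and only if $\mu_\ell=0$ for all $\ell\ge1$.

*Expansion of $E[k^2]$.* For a unit vector $\xi$, put $K(\xi)=\operatorname{sgn}(\xi_1\xi_2)$. Write $K=\sum_{\ell\ge1}K_\ell$ in $L^2$, with $K_\ell\in\mathcal H_\ell$. If $R$ is a uniform orthogonal matrix, then Schur orthogonality gives, for all unit vectors $\xi,\xi'$,
$$E\big[K(R^T\xi)K(R^T\xi')\big]=\sum_{\ell\geq1}\|K_\ell\|^2Q_\ell(\xi^T\xi').$$
The series converges uniformly because $|Q_\ell|\le1$. Taking $(p,q)=(Re_1,Re_2)$ and averaging over $(\xi,\xi')=(u,u')$ yields
$$E\big[k(p,q)^2\big]=\sum_{\ell\ge1}b_\ell\mu_\ell,\qquad b_\ell=\|K_\ell\|^2/N_\ell.\tag{A.2}$$

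To find $b_\ell$, write $(\xi_1,\xi_2)=\sqrt t\,(\cos\phi,\sin\phi)$. For uniform $\xi$, the angle $\phi$ is uniform and independent of $t$, and $t$ has density $\lambda(1-t)^{\lambda-1}$ on $(0,1)$. Moreover,
$$K=\frac4\pi\sum_{j>0\text{ odd}}\frac{\sin2j\phi}{j}.$$
By invariance, $K_\ell$ depends only on $(\xi_1,\xi_2)$. Such elements of $\mathcal H_\ell$ are spanned by the orthogonal functions $f_j(t)\cos2j\phi$ and $f_j(t)\sin2j\phi$, where
$$f_j(t)=t^jP^{(\lambda-1,\,2j)}_{\ell-j}(2t-1),\qquad0\le j\le\ell,$$
and $P_r^{(\alpha,\beta)}$ is the Jacobi polynomial.

Let $1\le j\le\ell$ and $r=\ell-j$. Put $c_i=(\lambda)_i/i!$, where $(\cdot)_i$ is the rising factorial, and let $B$ denote the beta function. Rodrigues' formula and $r$ integrations by parts, in which the boundary terms vanish, give
$$\begin{aligned}
\int_0^1f_j(t)(1-t)^{\lambda-1}dt&=\frac{(-1)^r}{r!}\int_0^1t^{-j}\frac{d^r}{dt^r}\big[t^{2j+r}(1-t)^{\lambda-1+r}\big]dt\\
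&=\frac{(-1)^r(j)_r}{r!}B(j+1,\lambda+r)=(-1)^r\,\frac j\lambda\,c_{\ell-j}\,B(\ell,n/2).
\end{aligned}$$
The usual formula for the norm of a Jacobi polynomial gives
$$\int_0^1f_j(t)^2(1-t)^{\lambda-1}dt=\frac{c_{\ell-j}}{(2\ell+\lambda)\,c_{\ell+j}}.$$
Summing over odd $j$ with $1\le j\le\ell$,
$$\|K_\ell\|^2=\sum_{j}\frac8{\pi^2j^2}\,\frac{(E[f_j])^2}{E[f_j^2]}=\frac8{\pi^2}B(\ell,n/2)^2\,\frac{2\ell+\lambda}{\lambda}\sum_{j}c_{\ell-j}c_{\ell+j}.$$
Now $C^\lambda_{2\ell}(\cos\psi)=\sum_{|j|\le\ell}c_{\ell-j}c_{\ell+j}\cos2j\psi$. Taking $\psi=0$ and $\psi=\pi/2$ shows that the sum over odd $j$ above equals $\frac14\{C^\lambda_{2\ell}(1)-C^\lambda_{2\ell}(0)\}$. Hence
$$b_\ell=\frac2{\pi^2}B(\ell,n/2)^2\big(1-Q_\ell(0)\big),\qquad Q_\ell(0)=(-1)^\ell\frac{(1/2)_\ell}{((n-1)/2)_\ell}.\tag{A.3}$$

*Expansion of $G$.* This expansion is classical (Giné, 1975; Prentice, 1978), and is derived here to fix the constants. Put $\alpha=(n-1)/2$. For uniform $\xi$, the variable $y=1-\xi_1^2$ has the $\mathrm{Beta}(\alpha,\frac12)$ distribution. Rodrigues' formula reads
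$$y^{\alpha-1}(1-y)^{-1/2}Q_\ell(\xi_1)=\frac1{(\alpha)_\ell}\frac{d^\ell}{dy^\ell}\big[y^{\alpha+\ell-1}(1-y)^{\ell-1/2}\big].$$
Integration by parts gives, for $\ell\ge1$,
$$g_\ell:=-E\big[\sqrt y\,Q_\ell(\xi_1)\big]=-\frac{(-1/2)_\ell\,B(\frac n2,\ell+\frac12)}{(\alpha)_\ell\,B(\alpha,\frac12)}=\frac1{2\pi}B\big(\ell-\tfrac12,\tfrac n2\big)B\big(\ell+\tfrac12,\tfrac n2\big).$$
Since $g_\ell N_\ell=O(\ell^{-2})$, the expansion $\sqrt{1-x^2}=E[\sin\theta_0]-\sum_{\ell\ge1}g_\ell N_\ell Q_\ell(x)$ converges uniformly on $[-1,1]$. Therefore
$$G=\sum_{\ell\ge1}g_\ell\mu_\ell,\qquad g_\ell>0.\tag{A.4}$$

*Comparison.* Put $\rho(x)=\Gamma(x)^2/\{\Gamma(x-\frac12)\Gamma(x+\frac12)\}$ for $x\geq1$. Then
$$\frac{b_\ell}{g_\ell}=\frac4\pi\big(1-Q_\ell(0)\big)\frac{\rho(\ell)}{\rho(\ell+n/2)}.$$
The function $\rho$ is at most $1$ because $\log\Gamma$ is convex, and it is increasing because the digamma function is concave. Also $\rho(1)=2/\pi$ and $\rho(2)=8/(3\pi)$.

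Since $n\ge3$, (A.3) gives $-\frac12\le Q_1(0)<0$, and $|Q_\ell(0)|\le\frac38$ for $\ell\ge2$. So $b_1/g_1\ge8/\pi^2$, and $b_\ell/g_\ell\ge20/(3\pi^2)$ for $\ell\ge2$. Both numbers exceed $2/3$. Similarly $b_\ell/g_\ell\le6/\pi<2$ for all $\ell$. The lemma follows from (A.2) and (A.4). □

**Proof of Theorem 1.** Both $S$ and $T$ are non-zero, so Lemma 1 applies. □

**Proof of Theorem 4.** If (b) holds then, by (A.1), one can take $T=(\Sigma S)^\perp$.

Assume (a). The plan is to show that zero sign correlation is orthogonality in some inner product. The reduction to three dimensions is modelled on the characterisation of Euclidean norms by Kakutani (1939). Step 5 follows the treatment of orthocomplements by Birkhoff and von Neumann (1936).

Write $p\perp_vq$ if $p=0$, $q=0$ or $k(p,q)=0$. This relation is symmetric, closed, and preserved by scalar multiplication of either vector. Only $p=0$ satisfies $p\perp_vp$. The symbol $\perp$ without a subscript keeps its Euclidean meaning.

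For non-zero vectors, write $p\sim q$ if $k(p,q)=1$, that is, if $p^Tv$ and $q^Tv$ have the same sign almost surely. Equivalent vectors are $\perp_v$ to the same vectors. Each equivalence class, with $0$ added, is a closed convex cone containing no line.

The random variable $\operatorname{sgn}(z^Tv)\operatorname{sgn}((q+sz)^Tv)$ is non-decreasing in $s$. If its mean is the same at two values of $s$, it is almost surely constant between them. This gives:

(F) *If $z,q$ are linearly independent, $z\perp_vq$ and $z\perp_vq+tz$, then $q\sim q+sz$ for all $s$ between $0$ and $t$ inclusive.*

*Step 1. For a subspace $W$ of dimension at least $2$, the following properties are equivalent:*

(L) *each non-zero $z\in W$ is $\perp_v$ to some hyperplane of $W$;*

(P) *each hyperplane of $W$ is $\perp_v$ to some non-zero $z\in W$.*

A non-zero $z$ cannot lie in a hyperplane to which it is $\perp_v$. So consider the closed set
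$$\mathcal R=\{(h,z)\in W\times W:\ h^Tz=1,\ z\perp_v W\cap h^\perp\}.$$
Property (L) says that every non-zero $z$ occurs in $\mathcal R$, and (P) says that every non-zero $h$ does. The pairs of unit vectors $(h,z)$ with $z\perp_vW\cap h^\perp$ form a compact set on which $h^Tz\neq0$. Hence $\|h\|\,\|z\|$ is bounded on $\mathcal R$.

Both kinds of section of $\mathcal R$ are convex.

- Suppose that $(h,z),(h,z')\in\mathcal R$ with $z\neq z'$. Then $z'-z$ lies in $W\cap h^\perp$, so it is $\perp_v$ to both $z$ and $z'$. By (F), all points of the segment $[z,z']$ are equivalent to $z$, so they lie in the section.
- For fixed $z$ and $h^Tz=1$, the pair $(h,z)$ lies in $\mathcal R$ if and only if $z\perp_vx-(h^Tx)z$ for every $x\in W$ not parallel to $z$. By (F), each of these conditions confines $h^Tx$ to an interval.

If either property holds, the corresponding sections define a map $\Phi$ from the unit sphere of $W$ to non-empty convex subsets of $W\setminus\{0\}$. This map has compact graph and satisfies $\Phi(-u)=-\Phi(u)$. The other property follows once every line $D\subset W$ through $0$ is shown to meet some $\Phi(u)$.

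This is the set-valued Borsuk–Ulam theorem, and a proof is short. Take a finite symmetric $\varepsilon$-net $\{u_i\}$ of the sphere, and choose $f(u_i)\in\Phi(u_i)$ with $f(-u_i)=-f(u_i)$. Let $f_\varepsilon(u)$ be the average of the $f(u_i)$ with weights proportional to $\max(0,2\varepsilon-\|u-u_i\|)$. This map is continuous and odd. By the Borsuk–Ulam theorem, its component orthogonal to $D$ vanishes at some $u_\varepsilon$.

Along a subsequence, $u_\varepsilon\to u$ as $\varepsilon\to0$. Since the graph is compact, the points $f(u_i)$ that have positive weight at $u_\varepsilon$ approach $\Phi(u)$ uniformly. By convexity, so does $f_\varepsilon(u_\varepsilon)$. Hence $\Phi(u)$ meets $D$.

*Step 2. Every three-dimensional subspace $W$ has* (L) *and* (P).

Property (L) passes to subspaces. If $m=1$, then (a) says that $\mathbb R^n$ has (L). If $m\ge2$, choose $W'\supset W$ of dimension $m+1$. For each hyperplane $S$ of $W'$, the subspace $T$ given by (a) meets $W'$ non-trivially. So $W'$ has (P), and hence (L). In both cases $W$ has (L), and hence (P).

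*Step 3. Equivalent vectors are proportional.*

Suppose not. Let $W$ be a three-dimensional subspace containing two non-proportional equivalent vectors. Let $C$ be the cone formed by $0$ and the part of their class lying in $W$. Since $C$ has a compact convex base, it has an exposed ray. That is, there are a non-zero $x\in C$ and a plane $\Pi_0\subset W$ with $C\cap\Pi_0=\mathbb R_+x$.

Let $\Pi\subset W$ be any plane with $C\cap\Pi=\mathbb R_+x$, and let $z\in W$ be non-zero with $z\perp_v\Pi$. Such a $z$ exists by (P). Then
$$C\subset\operatorname{span}(x,z).\tag{A.5}$$
Indeed, a non-zero $y\in C$ is equivalent to $x$, so $z\perp_vy$. Write $y=q+tz$ with $q\in\Pi$. Here $q\neq0$, since otherwise $z\perp_vz$. By (F), $q\sim y$, so $q\in C\cap\Pi=\mathbb R_+x$.

Applying (A.5) to $\Pi_0$ and a corresponding $z_0$ shows that $L=\operatorname{span}C$ is the plane $\operatorname{span}(x,z_0)$. Now let $\Pi\neq L$ be any plane in $W$ containing $x$. It meets $C$ only in $\mathbb R_+x$. By (A.5), its vector $z$ lies in $L$ and is not parallel to $x$, so it can be rescaled to $z=z_0+sx$.

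Both $z$ and $z_0$ are $\perp_vx$, so (F) gives $z\sim z_0$. Hence $z_0\perp_v\Pi$. These planes $\Pi$ cover $W\setminus L$, which is dense in $W$. Therefore $z_0\perp_vz_0$, a contradiction.

*Step 4. For $z\ne0$, the set $\mathcal E(z)=\{q:z\perp_vq\}$ is a hyperplane of $\mathbb R^n$.*

Let $W\ni z$ be three-dimensional, and let $\Pi\subset\mathcal E(z)\cap W$ be a plane given by (L). Suppose that $q+tz\in\mathcal E(z)$ with $q\in\Pi$ and $t\ne0$. Then $q\ne0$, and (F) contradicts Step 3. So $\mathcal E(z)\cap W=\Pi$.

Any two vectors lie in some such $W$. Thus $\mathcal E(z)$ is a subspace complementary to $\mathbb Rz$.

*Step 5. There is a positive-definite $\Sigma$ such that $p\perp_vq$ if and only if $p^T\Sigma q=0$.*

Since $\perp_v$ is symmetric and each $\mathcal E(q)$ is a subspace,
$$\mathcal E(z_1)\cap\mathcal E(z_2)\subset\mathcal E(z)\quad\text{for }z\in\operatorname{span}(z_1,z_2).\tag{A.6}$$
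Consider the map of real projective space that sends $\mathbb Rz$ to the normal line of $\mathcal E(z)$.

- By (A.6), it takes collinear points to collinear points.
- It is injective. If $z_1,z_2$ are independent and $\mathcal E(z_1)=\mathcal E(z_2)$, then this hyperplane contains a non-zero $z\in\operatorname{span}(z_1,z_2)$, and (A.6) gives $z\perp_vz$.
- It is surjective. If $q_1,\dots,q_{n-1}$ span a hyperplane, then that hyperplane is $\mathcal E(z)$ for any non-zero $z\in\bigcap_i\mathcal E(q_i)$.

The fundamental theorem of projective geometry (Artin, 1957, Theorem 2.26) states that, for $n\ge3$, a bijection of the projective space of $\mathbb R^n$ that preserves collinearity is induced by an invertible linear map. So $\mathcal E(z)=(\Sigma z)^\perp$ for some invertible $\Sigma$.

By symmetry of $\perp_v$, the vector $\Sigma^Tz$ is a multiple of $\Sigma z$. The multiple is $1$, because $z^T\Sigma^Tz=z^T\Sigma z\ne0$. Hence $\Sigma$ is symmetric and definite, and its sign can be chosen to be positive.

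Finally, the sign correlation of $\Sigma^{-1/2}v$ at $(p,q)$ is $k(\Sigma^{-1/2}p,\Sigma^{-1/2}q)$. By Step 5, this vanishes whenever $p^Tq=0$. By Lemma 2, the axis of $\Sigma^{-1/2}v$ is uniform. So the axis of $v$ is $\mathrm{ACG}(\Sigma)$. □

**Proof of Theorem 3.** (i). Since only the axis matters, take $v\sim N(0,\Sigma)$. For $M=M_\Sigma$, (2.2) shows that $a$ and $b$ in (2.1) are independent centred normal vectors. If $X_1M_\Sigma\neq0$, then $a\neq0$ almost surely, and $P(\|a\|^2+2a^Tb>0\mid a)>1/2$. If $X_1M_\Sigma=0$, then $\delta=0$. Together with Theorem 1, this gives $\Lambda(X_2,M_\Sigma)=1/2$.

Now let $M$ be complete with $\Lambda(X_2,M)=1/2$. By Lemma 1 and (A.1), $\ker M^T\subset(\Sigma S)^\perp$. Comparing dimensions shows that $M$ has range $\Sigma S$. Then $X_2M=I$ forces $M=M_\Sigma$.

(ii). For an $n_2$-dimensional subspace $S$, put
$$\kappa(S)=\min_{\dim T=n-n_2}\ \max\{|k(p,q)|:p\in S,\ q\in T,\ \|p\|=\|q\|=1\}.$$
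The Grassmann manifolds are compact, and $k$ is uniformly continuous on pairs of unit vectors. So the minimum is attained and $\kappa$ is continuous.

By Theorem 4 with $m=n_2$, $\kappa$ is not identically zero. Hence, for some $\varepsilon>0$, $\kappa>2\varepsilon$ on a non-empty open set of subspaces. If the row space of $X_2$ lies in this set, then Lemma 1 gives $\Lambda(X_2,M)\le\frac12-\varepsilon$ for every $M$. □

**Proof of Theorem 2.** (i). By Lemma 2, some orthonormal pair has $|k(p,q)|\ge\sqrt{2G/3}$. Choose $X_2$ with row space $S$ such that $p\in S\subset q^\perp$. Then $q\in S^\perp=\ker M_I^T$, and Lemma 1 applies.

(ii). Note that $E[\sin\theta_0]\ge E[\sin^2\theta_0]=1-1/n>1/(4c^2)$. So a distribution $\nu$ on the sphere that has a density, and is sufficiently concentrated near one axis, has $G(\nu)>1/(4c^2)$.

Draw $v$ from $\nu$ with probability $\varepsilon$, and from the uniform distribution otherwise. By (A.4), $G=\varepsilon^2G(\nu)$. By Theorem 3(i),
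$$\Lambda(X_2,M_I)\ge\tfrac12(1-\varepsilon)>\tfrac12-c\sqrt G.\qquad\square$$

**Proof of the Corollary.** Normal components give an angular central Gaussian axis. Conversely, let the axis be $\mathrm{ACG}(\Sigma)$. Independence and symmetry give $k(e_i,e_j)=0$ for $i\ne j$, so $\Sigma$ is diagonal by (A.1). Then $\Sigma^{-1/2}v$ has independent components and, being symmetric, a uniform direction.

By a theorem of Letac (1981), if $n\ge3$ independent, almost surely non-zero random variables form a vector with uniform direction, then they are normal. □

**Proof of Theorem 5.** (i). Let $v_i=\pm e^{-\tau U_i}$, with independent fair signs and independent $U_i$ uniform on $(0,1)$. The events
$$D_i=\Big\{|v_i|>n\sum_{j\ne i}|v_j|\Big\}$$
are disjoint and equally likely. Their union has probability tending to $1$ as $\tau\to\infty$. Fix $\tau$ so that $P(D_i)\ge(1-\varepsilon)/n$.

Given $M$, take an $n\times(n-n_2)$ matrix whose columns form a basis of $T=\ker M^T$. Let $J$ index $n-n_2$ rows whose determinant has the largest absolute value. Change the basis so that these rows form the identity matrix. By Cramer's rule, all entries then lie in $[-1,1]$. So the sum $q\in T$ of the columns has $q_i=1$ for $i\in J$, and $|q_i|\le n$ for all $i$.

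Put $p=(1,\dots,1)^T\in S$. On $D_i$ with $i\in J$, both $p^Tv$ and $q^Tv$ have the sign of $v_i$. By Lemma 1,
$$\Lambda(X_2,M)\le\tfrac12\big(1-k(p,q)\big)\le1-(1-\varepsilon)\frac{n-n_2}n\le\frac{n_2}n+\varepsilon.$$

(ii). Write $X_2=z^T$ and $y=v/(z^Tv)$. Then $y$ lies in the $(n-1)$-dimensional affine space $\{y:z^Ty=1\}$. By the centre-point theorem of Rado (1946), this space has a point $y_0$ such that every closed halfspace containing $y_0$ has probability at least $1/n$. The rule $M=y_0$ is complete, and (2.1) becomes
$$\delta=(z^Tv)^2\big\{\|X_1y_0\|^2+2(X_1y_0)^TX_1(y-y_0)\big\}.$$
This is non-negative on a closed halfspace containing $y_0$.

(iii). Let $\xi\sim N(0,I_{n/2})$ and $\zeta\sim N(0,(1-\eta^2)I_{n/2})$ be independent, and put $v=(\xi,\ \zeta-\eta\xi)$. The covariance matrix of $v$ has eigenvalues $1\pm\eta$. Take $X_2=(I,\ 0)$ and $X_1=(1+\eta^2)^{-1/2}(\eta I,\ I)$. Then
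$$(1+\eta^2)\,\delta=\|\zeta\|^2-\|\zeta-\eta\xi\|^2=2\eta\,\xi^T\zeta-\eta^2\|\xi\|^2.$$
The normal tail bound gives $P(\delta\ge0\mid\xi)\le\exp(-\eta^2\|\xi\|^2/8)$. The expectation of the right-hand side is $(1+\eta^2/4)^{-n/4}$. □

## References

Artin, E. (1957), *Geometric Algebra*, Interscience, New York.

Birkhoff, G. and von Neumann, J. (1936), *The logic of quantum mechanics*, Ann. of Math. **37**, 823–843.

Dunkl, C. F. and Xu, Y. (2014), *Orthogonal Polynomials of Several Variables*, 2nd ed., Cambridge University Press, Cambridge.

Eaton, M. L. (1986), *A characterization of spherical distributions*, J. Multivariate Anal. **20**, 272–276.

Giné, E. (1975), *Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms*, Ann. Statist. **3**, 1243–1266.

Hardin, C. D. (1982), *On the linearity of regression*, Z. Wahrsch. Verw. Gebiete **61**, 293–302.

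Jupp, P. E. and Stone, J. V. (2008), *Free-lunch learning and directional distributions in artificial neural networks*, Acta Comment. Univ. Tartu. Math. **12**.

Kakutani, S. (1939), *Some characterizations of Euclidean space*, Japan. J. Math. **16**, 93–97.

Letac, G. (1981), *Isotropy and sphericity: some characterisations of the normal distribution*, Ann. Statist. **9**, 408–417.

Mizera, I. (2002), *On depth and deep points: a calculus*, Ann. Statist. **30**, 1681–1736.

Musin, O. R. (2026), *Borsuk–Ulam type theorem for the orthogonal group and orthogonal four-partitions*, arXiv:2609.09688.

Prentice, M. J. (1978), *On invariant tests of uniformity for directions and orientations*, Ann. Statist. **6**, 169–176.

Rado, R. (1946), *A theorem on general measure*, J. London Math. Soc. **21**, 291–300.

Rousseeuw, P. J. and Struyf, A. (2004), *Characterizing angular symmetry and regression symmetry*, J. Statist. Plann. Inference **122**, 161–173.

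Stone, J. V., Hunkin, N. and Hornby, A. (2001), *Predicting spontaneous recovery of memory*, Nature **414**, 167–168.

Stone, J. V. and Jupp, P. E. (2007), *Free-lunch learning: modeling spontaneous recovery of memory*, Neural Computation **19**, 194–217.

Stone, J. V. and Jupp, P. E. (2008), *Falling towards forgetfulness: synaptic decay prevents spontaneous recovery of memory*, PLoS Computational Biology **4**(8), e1000143.

Szegő, G. (1975), *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence.

Tyler, D. E. (1987), *Statistical analysis for the angular central Gaussian distribution on the sphere*, Biometrika **74**, 579–589.
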